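# Shannon's formula and the storage capacity of Hebbian networks with many states per neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hebbian networks of $N$ neurons that store independent uniform patterns. The $Q$ states of a neuron are represented by a centred, isotropic constellation of points on a sphere in $\mathbb R^d$. Let $N\to\infty$ and then $d\to\infty$, with $(\log Q)/d\to R\in(0,\infty)$. We prove that the best storage capacity of such networks, in Newman's sense of energy barriers, is $Nd/(e^{2R}-1)$ to leading order. This is the load at which the Shannon capacity of the crosstalk channel equals $\log Q$.

The upper bound follows from a theorem for every fixed $Q$ and $d$: there is no barrier at any Hamming radius below the decoding error of the constellation. Random constellations attain the bound. For them we compute, in the same limit, the lowest energy on each Hamming sphere around a pattern and the ground state energy. If $d\ge C\log N$, they store patterns without any error up to the same load. Finally, for every additive learning rule shared by all pairs of neurons, including the Blume–Emery–Griffiths rule, Shannon's formula bounds the mutual information that survives one update.

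Mathematics Subject Classification: 82C32, 82B44, 60K35, 94A24

## 1. Introduction

Two notions of storage are common in the rigorous theory of the Hopfield model [Ho82]. If the patterns must be fixed points, $N$ binary neurons hold a number of patterns of order $N/\log N$ [MPRV87, B99]. If each pattern only has to be surrounded by an energy barrier, they hold $\alpha N$ patterns. This was predicted in [AGS87] and proved by Newman [N88], whose constant was improved in [L97, T98]. Stojnic [St24] has obtained values close to $0.13$ for this notion by random duality theory. Variational formulas for the free energy were recently found for Gaussian patterns [CCM26] and for binary patterns [ABC26].

For neurons with more than two states there is a prior question: which network should one use? Three states can be placed on a line, as in the threshold network of [BS92], or in a plane, as in the Blume–Emery–Griffiths (BEG) network. For $Q$ states one may use the vertices of a simplex [Ka88], and continuous vector neurons are treated by the replica method in [NDN25, G26]. In [DK00, BoVe02] it was proposed that mutual information should select the Hamiltonian. This proposal led to the BEG network.

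Löwe and Vermet [LV05] compared the two ternary networks rigorously; see also [HL17] for very sparse patterns. They proved that the BEG network has linear capacity in Newman's sense. At low activity, however, their bound for its fixed point capacity was worse than their bound for the threshold network. They had no upper bounds, and they noted that their criterion differs from the information criterion. This leaves two questions. How many patterns can the best multi-state Hebbian network store? Does mutual information determine that number?

We answer both questions for large alphabets, in the class of networks whose states form a centred, isotropic constellation on a sphere in $\mathbb R^d$. In the limit $N\to\infty$, then $d\to\infty$ with $\log Q$ proportional to $d$, the critical number $M$ of uniform patterns is given by

$$
\log Q=\frac d2\log\Big(1+\frac{Nd}{M}\Big),\qquad\text{that is,}\qquad M=\frac{Nd}{Q^{2/d}-1}. \tag{1.1}
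$$

The first equation says that the entropy of a neuron equals the capacity of a Gaussian channel [Sh59].

Treating crosstalk as channel noise is a familiar idea (see, e.g., [FKS18]), as is the link between spin glasses and codes [So89]. A signal-to-noise calculation, however, describes only the first update. A barrier concerns exponentially many configurations in which a positive fraction of the neurons has changed, and these neurons feed back into the crosstalk. The main work below is to show that (1.1) holds for barriers, with an upper bound at every fixed radius below one. For random constellations we also obtain an explicit formula for the height of the barrier at each radius.

Section 2 defines the networks and the two notions of capacity. Section 3 states the results, and section 4 proves them.

## 2. The basic setup

There are $N$ neurons, each with a finite set $S$ of $Q\ge2$ states. Two neurons interact through a $d\times d$ matrix. We put

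$$
n=Nd,\qquad M=\lfloor\alpha n\rfloor ,
$$

and call the fixed number $\alpha>0$ the load. The patterns $\xi^1,\dots,\xi^M\in S^N$ have independent entries with a common law $\pi$ of full support. Logarithms are natural. An event holds *with overwhelming probability* if its probability is at least $1-e^{-cN}$ for large $N$, where $c>0$ may depend on all parameters other than $N$.

### 2.1. Additive networks

Take arbitrary maps $\phi:S\to\mathbb R^d$ and $\Gamma:S\times S\to\mathbb R^{d\times d}$, and a map $D:\mathbb R^d\to S$ with convex level sets. All three may depend on $N$. The field and the updating rule are

$$
h_i(\sigma)=\sum_{j\ne i}\sum_{\mu=1}^M\Gamma(\xi_i^\mu,\xi_j^\mu)\,\phi(\sigma_j),\qquad T_i(\sigma)=D(h_i(\sigma)). \tag{2.1}
$$

The threshold network has this form with $d=1$. The BEG network of activity $p$ has this form with $d=2$, $\phi(a)=(a,a^2)$ and

$$
\Gamma(a,c)=\frac1N\operatorname{diag}\Big(\frac{ac}{p^2},\frac{(a^2-p)(c^2-p)}{p^2(1-p)^2}\Big),\qquad D(h,\theta)=\operatorname{sgn}(h)\mathbf 1_{\{|h|+\theta>0\}},
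$$

where $\operatorname{sgn}0=1$.

### 2.2. Constellation networks

Now let $\pi$ be uniform. A *constellation* is an injective map $\phi:S\to\mathbb R^d$ such that

$$
|\phi(a)|^2=d\ \text{ for all }a,\qquad \sum_a\phi(a)=0,\qquad \frac1Q\sum_a\phi(a)\phi(a)^{\mathsf T}=I .
$$

Neuron $i$ carries a constellation $\phi_i$. The $\phi_i$ are i.i.d. and independent of the patterns. In particular, they may all equal one deterministic constellation.

We identify $\sigma\in S^N$ with the vector $x=(\phi_i(\sigma_i))_{i\le N}\in\mathbb R^n$, and $\xi^\mu$ with $x^\mu$. The couplings and the Hamiltonian are

$$
J_{ij}=\frac1n\sum_{\mu=1}^Mx_i^\mu(x_j^\mu)^{\mathsf T},\qquad H_N(\sigma)=-\frac12\sum_{i\ne j}\langle x_i,J_{ij}x_j\rangle . \tag{2.2}
$$

The update $T_i(\sigma)$ is a symbol $a$ maximizing $\langle\phi_i(a),h_i\rangle$, where $h_i=\sum_{j\ne i}J_{ij}x_j$. Asynchronous updates never increase $H_N$. We write $\mathcal E(\sigma)=-2H_N(\sigma)/n$, so that large values of $\mathcal E$ mean low energy.

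The case $d=1$ is the Hopfield model, and the regular simplex gives the Potts network of [Ka88]. Our main example is the following.

**The frame network of rate $R>0$.** Let $d\ge2$, $K=\lceil e^{Rd}\rceil$ and $S=\{+,-\}\times\{1,\dots,K\}\times\{1,\dots,d\}$. Put

$$
\phi_i(\pm,k,l)=\pm\sqrt d\,O_{ik}e_l ,
$$

where the $O_{ik}$ are independent Haar orthogonal matrices and $e_l$ is the $l$th basis vector. The $2d$ symbols with a given $k$ form the $k$th *frame*. Here $Q=2dK$, so $(\log Q)/d\to R$.

### 2.3. Two notions of storage

A pattern $\xi^\mu$ is a *fixed point* if $T_i(\xi^\mu)=\xi_i^\mu$ for all $i$.

For the second notion, let $S_\delta(\xi^\mu)$ be the set of configurations that differ from $\xi^\mu$ at exactly $\lfloor\delta N\rfloor$ neurons. Following [N88], a network *has barriers of radius $\delta$* at load $\alpha$ if there is $\varepsilon>0$ such that, almost surely for all large $N$,

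$$
\min_{\sigma\in S_\delta(\xi^\mu)}H_N(\sigma)\ge H_N(\xi^\mu)+\varepsilon N\qquad\text{for all }\mu. \tag{2.3}
$$

The asynchronous dynamics started at a pattern then stays within distance $\delta N$ of it for ever.

## 3. Results

We begin with the information criterion. Write $I(\cdot\,;\cdot)$ for mutual information.

**Theorem 3.1.** *Fix $S,\pi,d$ and $\alpha$. Every additive network (2.1) satisfies*

$$
\limsup_{N\to\infty}I\big(\xi_1^1;T_1(\xi^1)\big)\le\frac d2\log\Big(1+\frac1\alpha\Big).
$$

**Remark 3.2.** The bound covers the BEG network with any choice of prefactors and thresholds. For uniform patterns, Fano's inequality turns it into the asymptotic bound

$$
\mathbb P\big(T_1(\xi^1)=\xi_1^1\big)\le\frac{\frac d2\log(1+1/\alpha)+\log2}{\log Q}+o(1).
$$

For $R>0$ we use the notation

$$
\tau=e^{-2R},\qquad\rho=\sqrt{1-\tau},\qquad\alpha_c=\frac1{e^{2R}-1}.
$$

The three conditions $\alpha<\alpha_c$, $R<\frac12\log(1+1/\alpha)$ and $\rho\sqrt{1+\alpha}<1$ are equivalent. The next theorem treats the first notion of storage.

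**Theorem 3.3.** *Let $R>0$ and $\alpha\ne\alpha_c$. There is $C$ such that the following holds for the frame network of rate $R$, as $N\to\infty$ with $d=d(N)\ge C\log N$.*

1. *If $\alpha<\alpha_c$, all $M$ patterns are fixed points with probability tending to one.*
2. *If $\alpha>\alpha_c$, a given pattern is a fixed point with probability tending to zero.*

From now on $Q$ and $d$ stay fixed as $N\to\infty$, and we turn to Newman's notion. Let $a$ be uniform on $S$ and $g$ be standard Gaussian in $\mathbb R^d$, independent of each other and of $\phi_1$. Define the nearest point decoder and its error probability by

$$
\hat a=\hat a(\phi_1,a,g)=\operatorname*{argmax}_{c\in S}\,\langle\phi_1(c),\phi_1(a)+\sqrt\alpha\,g\rangle,\qquad P_e=\mathbb P(\hat a\ne a).
$$

**Theorem 3.4.** *Consider any constellation network at any load, and let $0<\delta<P_e$. There is $\varepsilon>0$ such that, with overwhelming probability,*

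$$
\min_{\sigma\in S_\delta(\xi^\mu)}H_N(\sigma)\le H_N(\xi^\mu)-\varepsilon N\qquad\text{for all }\mu .
$$

*Moreover, if $\Delta:=\log Q-\frac d2\log(1+1/\alpha)>0$, then*

$$
P_e\ge1-2d/\Delta^2-e^{-\Delta/2}. \tag{3.1}
$$

Inequality (3.1) is the usual strong converse of channel coding. The new assertion is the first one. For the Hopfield model it is related to Loukianova's lower bounds on the restitution error [L97].

For the frame network we can compute the minimum in (2.3). Let $\psi(u)=\frac u{1-u}+\log(1-u)$ and $u_t=\sqrt t/(\sqrt t+\sqrt\alpha)$. For $0<t\le1$ and $0\le r\le\rho$ put

$$
F(t,r)=\inf_{0<u<u_t}\Big\{\frac{\alpha u}{1-u}+\frac{t^2}u\Big(1-r^2-\tau e^{\alpha\psi(u)/t}\Big)\Big\},
$$

and let $F(0,r)=0$. Define

$$
e(\delta)=\sup_{0\le t\le\delta,\ 0\le r\le\rho}\Big\{\Big(\sqrt{(1-\delta)^2+(\delta-t)^2}+tr\Big)^2+F(t,r)\Big\}. \tag{3.2}
$$

**Theorem 3.5.** *Let $R,\alpha,\varepsilon>0$ and $0<\delta\le1$. For every sufficiently large fixed $d$, the frame network of rate $R$ satisfies, with overwhelming probability and for all $\mu$,*

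$$
|\mathcal E(\xi^\mu)-1|\le\varepsilon,\qquad\Big|\max_{S_\delta(\xi^\mu)}\mathcal E-e(\delta)\Big|\le\varepsilon,\qquad\Big|\max_{S^N}\mathcal E-e(1)\Big|\le\varepsilon .
$$

The last two theorems give our main result.

**Theorem 3.6.** *Let $R>0$.*

1. *If $\alpha<\alpha_c$, there is $\delta_0>0$ with the following property. For every $\delta\in(0,\delta_0)$ and all $d\ge d_0(R,\alpha,\delta)$, the frame network of rate $R$ has barriers of radius $\delta$.*
2. *Let $\alpha>\alpha_c$, $\delta_1<1$ and $d\ge d_1(R,\alpha,\delta_1)$. Then no constellation network in dimension $d$ with $Q\ge e^{Rd}$ states has barriers of any radius $\delta\in(0,\delta_1]$. For each such $\delta$, inequality (2.3) fails for every pattern with overwhelming probability.*

**Remarks 3.7.**

(1) Formula (3.2) describes three groups of neurons. A fraction $1-\delta$ agrees with the pattern, and a fraction $\delta-t$ copies a second pattern. The remaining fraction $t$ uses symbols that have correlation $r$ with a combination of these two patterns. It spends the rest of its freedom on aligning with the crosstalk, which yields $F(t,r)$.

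(2) To leading order the barrier at radius $\delta$ has height $\frac n2(1-e(\delta))$. The patterns have the ground state energy, to leading order, exactly when $e(1)=1$.

(3) If a neuron may take every value on the sphere, the replica calculation of [NDN25] gives a capacity of order $N/d$ for the couplings (2.2). Restricting the neuron to $e^{Rd}$ well-placed values gives the order $Nd$.

(4) At capacity the patterns carry $\alpha_cR$ nats for each of the $n^2$ entries of $J$. As $R\to0$ this tends to $1/2$. The same constant appears for sparse patterns [TF88] and for optimally trained linear memories [BKN26].

## 4. Proofs

We first collect some standard facts; see [Ve18] for the concentration inequalities. Let $\theta$ be the cosine between a fixed direction and a uniform direction in $\mathbb R^d$. For $0\le r<1$,

$$
\mathbb P(\theta\ge r)\le(1-r^2)^{(d-1)/2},\qquad\mathbb P(r\le\theta\le r+1/d)=(1-r^2)^{d/2}e^{o(d)}. \tag{4.1}
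$$

In the second relation $r$ is fixed and $d\to\infty$.

**Proof of theorem 3.1.** Condition on $b=(\xi_j^1)_{j\ge2}$. With probability tending to one, each symbol $c$ occurs in $b$ at most $(1+\varepsilon)N\pi(c)$ times. Assume this. We have $h_1(\xi^1)=s(\xi_1^1)+\sum_{\mu\ge2}Y^\mu$, where

$$
s(a)=\sum_{j\ge2}\Gamma(a,b_j)\phi(b_j),\qquad Y^\mu=\sum_{j\ge2}\Gamma(\xi_1^\mu,\xi_j^\mu)\phi(b_j).
$$

The $Y^\mu$ are i.i.d. copies of a vector $Y$, and are independent of $\xi_1^1$.

Fix $v\in\mathbb R^d$. Write $\Gamma(a,c)^{\mathsf T}v=f(a)+g(a,c)$ with $\sum_c\pi(c)g(a,c)=0$. Put $m=\sum_j\phi(b_j)$ and $A=\sum_j\phi(b_j)\phi(b_j)^{\mathsf T}$. For independent $a,c$ with law $\pi$,

$$
\operatorname{Var}\langle v,Y\rangle=\operatorname{Var}\langle f(a),m\rangle+\mathbb E\langle g(a,c),Ag(a,c)\rangle .
$$

Also $\langle v,s(a)\rangle=\langle f(a),m\rangle+\sum_j\langle g(a,b_j),\phi(b_j)\rangle$. The pseudo-inverse $A^+$ satisfies $\sum_j\langle\phi(b_j),A^+\phi(b_j)\rangle\le d$. By the Cauchy–Schwarz inequality,

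$$
\Big(\sum_j\langle g(a,b_j),\phi(b_j)\rangle\Big)^2\le d\sum_j\langle g(a,b_j),Ag(a,b_j)\rangle\le(1+\varepsilon)n\,\mathbb E_c\langle g(a,c),Ag(a,c)\rangle .
$$

A second application of that inequality gives

$$
\operatorname{Cov}s(\xi_1^1)\preceq\big(1+(1+\varepsilon)n\big)\operatorname{Cov}Y. \tag{4.2}
$$

In particular, all fluctuations lie in the range of $\operatorname{Cov}Y$, and we work in that space.

The variable $\langle v,Y-\mathbb EY\rangle$ is a sum of functions of at most two independent $\pi$-distributed variables. By hypercontractivity [OD14, chapter 10], its fourth moment is at most $C(\pi)$ times its squared variance. The Berry–Esseen theorem for convex sets [Be03] therefore lets us replace $\sum_\mu Y^\mu$ by a Gaussian vector with the same mean and covariance. This changes the law of $(\xi_1^1,T_1(\xi^1))$ on the finite set $S\times S$ by $O(M^{-1/2})$, uniformly in $\phi,\Gamma,D$ and $b$. The mutual information changes by $o(1)$.

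For Gaussian noise, data processing and the maximum entropy property of the Gaussian law apply. By (4.2), they bound the mutual information by

$$
\frac d2\log\Big(1+\frac{1+(1+\varepsilon)n}{M-1}\Big).
$$

Finally, $I(\xi_1^1;T_1)\le I(\xi_1^1;T_1\mid b)$ because $b$ is independent of $\xi_1^1$. Let $N\to\infty$ and then $\varepsilon\to0$. $\square$

**Proof of theorem 3.3.** With probability at least $1-NM^2/K$, the patterns use $M$ different frames at every neuron. Condition on pattern symbols with this property. All the vectors $x_i^\mu$ are then independent and uniform on the sphere of radius $\sqrt d$. Such a vector satisfies $\mathbb Ee^{\langle v,x_i^\mu\rangle}\le e^{|v|^2/2}$.

In state $\xi^1$, the field at neuron 1 is

$$
h=\sum_\mu t_\mu x_1^\mu,\qquad t_\mu=\frac1n\sum_{j\ge2}\langle x_j^\mu,x_j^1\rangle,\qquad t_1=1-\frac1N .
$$

Fix a small $\varepsilon>0$. There is $c>0$ such that each of the following statements fails with probability at most $e^{-cd}$ times a polynomial in $N$ and $d$.

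- We have $\max_{\mu\ge2}|t_\mu|\le\varepsilon$ and $|\sum_{\mu\ge2}t_\mu^2-\alpha|\le\varepsilon$. This follows from the sub-Gaussian bound and Bernstein's inequality.
- We have $|\sum_{\mu\ge2}t_\mu x_1^\mu|^2\le(\alpha+2\varepsilon)d$. Indeed, given the $t_\mu$, the exponential moments of this square are bounded by their Gaussian values.
- Each of the $2dM$ points in used frames has cosine at most $\varepsilon$, in absolute value, with the part of $h$ that comes from the other frames. This follows from (4.1).
- Each point in an unused frame has cosine at most $\rho+\varepsilon$ with $h$. This follows from (4.1) and $Q=\tau^{-d/2}e^{o(d)}$.

On these events $|h|^2=(1+\alpha+O(\varepsilon))d$ for large $N$. The score $\langle\phi_1(a),h\rangle/d$ equals $1+O(\varepsilon)$ for $a=\xi_1^1$. It is at most $O(\varepsilon)$ for the other symbols in used frames, and at most $\rho\sqrt{1+\alpha}+O(\varepsilon)$ for all remaining symbols. If $\alpha<\alpha_c$, the correct symbol wins. A union bound over the $NM$ pairs $(i,\mu)$ proves (1) for large $C$.

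For (2), the first basis vectors of the $K-M$ unused frames are independent of each other and of $h$. By (4.1), with probability tending to one, one of them has cosine at least $\rho-\varepsilon$ with $h$. Its score is at least $\rho\sqrt{1+\alpha}-O(\varepsilon)$. This exceeds the score of the correct symbol when $\alpha>\alpha_c$. $\square$

### 4.1. Preparations for the energy estimates

Let $X$ be the $M\times n$ matrix with rows $x^\mu$. Given the constellations, its rows are independent, isotropic and sub-Gaussian with a constant depending only on $d$. Hence there is $C_0=C_0(\alpha,d)\ge2+\sqrt\alpha$ with $\mathbb P(\|X\|>C_0\sqrt n)\le e^{-N}$, and all moments of $\|X\|/\sqrt n$ are bounded.

By Hoeffding's inequality, all the omitted diagonal blocks $J_{ii}$ are close to $\alpha I$. By Bernstein's inequality, $n^{-2}\sum_{\nu\ne\mu}\langle x^\nu,x^\mu\rangle^2$ is close to $\alpha$. Thus for every $\varepsilon>0$, with overwhelming probability,

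$$
\max_\sigma\Big|\mathcal E(\sigma)+\alpha-\frac{|Xx|^2}{n^2}\Big|\le\varepsilon,\qquad\max_\mu|\mathcal E(\xi^\mu)-1|\le\varepsilon. \tag{4.3}
$$

We use concentration in the following form.

**(C)** Let $f$ be a function of $N$ independent variables, and let $\Omega$ have probability at least $1-e^{-N}$. Suppose that the values of $f$ differ by at most $C\sqrt{j/N}$ at any two points of $\Omega$ that differ in $j$ variables. Then $\mathbb P(|f-\operatorname{med}f|>\varepsilon)\le e^{-cN}$ for large $N$, with $c=c(\varepsilon,C)>0$.

To prove (C), apply McDiarmid's inequality to the Hamming distance from $\Omega\cap\{f\le\operatorname{med}f\}$ and from $\Omega\cap\{f\ge\operatorname{med}f\}$.

Put

$$
Z_N=\max_{x\in S_\delta(\xi^1)}|Xx|^2/n^2 .
$$

Regard $Z_N$ as a function of the data $(\phi_i,\xi_i^1,\dots,\xi_i^M)$ of the $N$ neurons, and take $\Omega=\{\|X\|\le C_0\sqrt n\}$. Suppose the data of $j$ neurons change. We can alter a configuration at those neurons so that its distance to the first pattern is preserved. Then $Xx$ changes by at most $2C_0\sqrt{njd}$. So (C) applies to $Z_N$, and likewise to the maximum over $S^N$.

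By (4.3) and a union bound over $\mu$, it is therefore enough to estimate these maxima *in probability*.

The next lemma compares patterns with Gaussian vectors. Fix the constellations. Let $Y$ consist of $m$ independent pattern rows, where $M/2\le m\le M$. Let $G$ be an $m\times n$ matrix of independent standard Gaussians. For a non-empty set $\mathcal X$ of configurations and a function $V$ on it, define

$$
\Psi(Y)=\max_{x\in\mathcal X}\Big\{V(x)+\frac{|Yx|^2}{n^2}\Big\},\qquad
\Psi_L(Y)=\max_{x\in\mathcal X,\ v\in\mathcal V_L}\Big\{V(x)+\frac2n\langle v,Yx\rangle-|v|^2\Big\},
$$

where $\mathcal V_L=\{v\in\mathbb R^m:|v|\le C_0,\ \|v\|_\infty\le L/\sqrt n\}$. Completing the square shows that $\Psi_L\le\Psi$.

**Lemma 4.1.** *For $\varepsilon>0$ there is $c=c(\varepsilon,\alpha,d)>0$, independent of $L$, such that each of the inequalities*

$$
\text{(a)}\quad\Psi_L(Y)\le\mathbb E\Psi(G)+\varepsilon,\qquad\qquad\text{(b)}\quad\Psi(Y)\ge\mathbb E\Psi(G)-\varepsilon
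$$

*holds with probability at least $1-e^{-cN}$ for $N\ge N_0(\varepsilon,\alpha,d,Q,L)$. The constants do not depend on the constellations, $m$, $\mathcal X$ or $V$.*

We prove this lemma in section 4.4.

### 4.2. Absence of barriers

**Proof of theorem 3.4.** Define

$$
r=\frac1d\,\mathbb E\langle\phi_1(\hat a),\phi_1(a)\rangle,\qquad\gamma=\frac1d\,\mathbb E\langle\phi_1(\hat a),g\rangle .
$$

The score of $\hat a$ is at least that of $a$, and is strictly larger with probability $P_e>0$. Taking expectations gives

$$
r+\gamma\sqrt\alpha>1. \tag{4.4}
$$

In particular $\gamma>0$. Put $\lambda=\delta/P_e<1$ and $\ell=\lfloor\lambda N\rfloor$.

Condition on the constellations and on $\xi^1$. Apply lemma 4.1(b) to the rows $2,\dots,M$, with $\mathcal X=S_\delta(\xi^1)$ and $V(x)=\langle x,x^1\rangle^2/n^2$. Then $\Psi(Y)=Z_N$. Since $\Psi\ge0$, it suffices to find $\kappa>0$ such that $\Psi(G)\ge1+\alpha+\kappa$ with probability tending to one. All $o(\cdot)$ terms below are in probability.

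*Construction.* Let $\bar x$ be $x^1$ with its first $\ell$ blocks multiplied by $r$, and let $\bar e=\bar x/|\bar x|$. Realize the Gaussian matrix as

$$
G=G'+(\zeta-G'\bar e)\,\bar e^{\mathsf T},
$$

where $G'$ and $\zeta\in\mathbb R^{M-1}$ are independent and standard Gaussian. Let $G'_k$ be the block of $d$ columns belonging to neuron $k$. Start from $v_0=G\bar x/n=|\bar x|\zeta/n$. For $k=1,\dots,\ell$ set

$$
g_k=\frac{G_k'^{\mathsf T}v_{k-1}}{|v_{k-1}|},\qquad
\sigma_k=\hat a(\phi_k,\xi_k^1,g_k),\qquad
w_k=\phi_k(\sigma_k)-rx_k^1,\qquad
v_k=v_{k-1}+\frac{G_k'w_k}n .
$$

For $k>\ell$ put $\sigma_k=\xi_k^1$ and $w_k=0$. The resulting configuration is $x=\bar x+w$.

The length $|\bar x|$ is deterministic. Hence $v_{k-1}$ depends only on $\zeta$ and on $(\phi_j,\xi_j^1,G_j')_{j<k}$. Given these variables, $(\phi_k,\xi_k^1,g_k)$ has the law of $(\phi_1,a,g)$.

By the law of large numbers, $\sigma$ differs from $\xi^1$ at $\delta N+o(N)$ neurons, and $\langle w,x^1\rangle=o(n)$. The latter also gives $\langle w,\bar e\rangle=o(\sqrt n)$. Therefore

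$$
\frac{\langle x,x^1\rangle}n=1-\lambda(1-r)+o(1),\qquad\frac{|Gx|}n=|v_\ell|+o(1). \tag{4.5}
$$

*Growth of the crosstalk.* We have

$$
|v_k|^2=|v_{k-1}|^2+\frac2n|v_{k-1}|\langle g_k,w_k\rangle+\frac{|G_k'w_k|^2}{n^2}.
$$

The conditional means of $\langle g_k,w_k\rangle$ and $|w_k|^2$ are $\gamma d$ and $(1-r^2)d$. Moreover $\max_k\|G_k'^{\mathsf T}G_k'/n-\alpha I\|=o(1)$.

With probability tending to one, all $|v_k|$ are bounded by a constant, because $|v_k|\le|v_0|+2\|G'\|/\sqrt n$. Stop the process when this bound is exceeded and apply Doob's inequality to the martingale terms. Since $|v_0|^2=\alpha(1-(1-r^2)\lambda)+o(1)$, we obtain, uniformly in $k\le\ell$,

$$
|v_k|^2=\alpha\Big(1-(1-r^2)\frac{\ell-k}N\Big)+\frac{2\gamma}N\sum_{j<k}|v_j|+o(1). \tag{4.6}
$$

The sum is non-negative. By convexity, $1-(1-r^2)t\ge(1-(1-r)t)^2$ for $0\le t\le1$. It follows that

$$
|v_j|\ge\sqrt\alpha\Big(1-(1-r)\frac{\ell-j}N\Big)-o(1).
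$$

Inserting this into (4.6) with $k=\ell$ gives

$$
|v_\ell|^2\ge\alpha+\gamma\sqrt\alpha\,\lambda\big(2-(1-r)\lambda\big)-o(1).
$$

On the other hand, $(1-\lambda(1-r))^2=1-(1-r)\lambda(2-(1-r)\lambda)$. The gain in crosstalk and the loss in overlap thus contain the same factor, and (4.5) yields

$$
V(x)+\frac{|Gx|^2}{n^2}\ge1+\alpha+(r+\gamma\sqrt\alpha-1)\,\lambda\big(2-(1-r)\lambda\big)-o(1).
$$

The product is positive by (4.4), since $r\ge-1$ and $\lambda<1$. Changing $o(N)$ neurons places $x$ on $S_\delta(\xi^1)$ at a cost $o(1)$. This proves the first assertion.

*Proof of (3.1).* Fix the constellation. Let $p_a$ be the density of $y=\phi_1(a)+\sqrt\alpha g$ given $a$, and let $q$ be the density of $N(0,(1+\alpha)I)$. Then

$$
\log\frac{p_a(y)}{q(y)}=\frac d2\log\Big(1+\frac1\alpha\Big)+\frac{d-|g|^2+2\sqrt\alpha\langle\phi_1(a),g\rangle}{2(1+\alpha)} .
$$

The last term is centred and has variance at most $d/2$. So the event $p_a(y)>Qe^{-\Delta/2}q(y)$ has probability at most $2d/\Delta^2$. The decoding regions are disjoint. Hence the probability of decoding correctly outside this event is at most $e^{-\Delta/2}\int q=e^{-\Delta/2}$. $\square$

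### 4.3. The energy on Hamming spheres

The function $F$ comes from the following lemma, which is proved in section 4.4. Part (a) bounds a random quadratic form on any set of a given size. Part (b) says that a product of random sets attains this bound, as in a random energy model [De81].

**Lemma 4.2.** *Let $n\to\infty$, $m/n\to\alpha$ and $n'/n\to t\in(0,1]$. Let $0\le r\le\rho$ and $s=1-r^2$. Let $B$ be a standard Gaussian $m\times n'$ matrix. Let $\zeta\sim N(0,\varsigma^2I_m)$ be independent of $B$, with $\varsigma^2/n\to1-ts$. Put $q(w)=|\zeta+Bw|^2/n^2$. The following statements hold in probability.*

*(a) Let $\mathcal W$ be a deterministic subset of the sphere of radius $\sqrt{sn'}$ in $\mathbb R^{n'}$, with $\log|\mathcal W|\le\frac{n'}2\log(s/\tau)+o(n)$. Then*

$$
\max_{\mathcal W}q\le\alpha+F(t,r)+o(1).
$$

*(b) Let $r<\rho$ and $n'=N'd'$ with $d'\to\infty$. Let $\mathcal W=\mathcal W_1\times\dots\times\mathcal W_{N'}$, where each factor consists of $K'$ uniform points on the sphere of radius $\sqrt{sd'}$ in $\mathbb R^{d'}$. Assume that all these points are independent of each other and of $(B,\zeta)$, and that $\log K'=\frac{d'}2\log(s/\tau)+o(d')$. Then*

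$$
\max_{\mathcal W}q\ge\alpha+F(t,r)-o(1).
$$

Applying (a) to a single point shows that $F\ge0$. Letting $u\to0$ in the definition of $F$ then gives $F(t,\rho)=0$. Consequently, the supremum in (3.2) may be restricted to $t>0$ and $r<\rho$.

**Proof of theorem 3.5.** The first inequality is in (4.3). For the second, by section 4.1, it suffices to show that $Z_N\to\alpha+e(\delta)$ in probability along every sequence with $d\to\infty$ and $N\ge N_0(d)$. We may choose $N_0(d)$ as large as we like.

All $o(\cdot)$ and $O(\cdot)$ terms refer to such a sequence, and we put $\epsilon=d^{-1/10}$. We have $\|G\|=O(\sqrt n)$ with a constant independent of $d$. So changing $o(N)$ neurons changes $|Gx|^2/n^2$ by $o(1)$.

*Step 1: the lower bound.* Fix $0<t\le\delta$ and $0\le r<\rho$, and put $s=1-r^2$. Apply lemma 4.1(b) to the rows $3,\dots,M$, with $\mathcal X=S_\delta(\xi^1)$ and

$$
V(x)=\frac{\langle x,x^1\rangle^2+\langle x,x^2\rangle^2}{n^2}.
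$$

It remains to bound $\Psi(G)$ from below.

Choose a unit vector $(\omega_1,\omega_2)$ with

$$
\omega_1(1-\delta)+\omega_2(\delta-t)=\sqrt{(1-\delta)^2+(\delta-t)^2},
$$

and put $y=\omega_1x^1+\omega_2x^2$. Give $(1-\delta)N$ neurons their symbols from $\xi^1$, and give $(\delta-t)N$ further neurons their symbols from $\xi^2$. Let $A$ be the set of the other $tN$ neurons. Rounding is immaterial here.

By isotropy and Chebyshev's inequality, all but $o(N)$ neurons satisfy $|\langle x_i^1,x_i^2\rangle|\le\epsilon d$. For these neurons $|y_i|^2=(1+o(1))d$.

For such an $i\in A$, take the first basis vectors of $K-2$ frames that contain neither $\xi_i^1$ nor $\xi_i^2$. They are independent, uniform and independent of $y_i$. By (4.1), the number of them whose cosine with $y_i$ lies in $[r,r+1/d]$ is binomial with mean $(s/\tau)^{d/2}e^{o(d)}$. Let $K'$ be the integer part of half this mean.

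All but $o(N)$ neurons of $A$ have at least $K'$ such points. Keep $K'$ points at each of them. Remove the exceptional neurons from $A$ and give them arbitrary symbols. Given the cosines, the components of the retained points orthogonal to $y_i$ have independent uniform directions.

Every choice of retained points gives a configuration $x=\bar x+w+o(\sqrt n)$, where:

- $\bar x$ has the prescribed blocks outside $A$, and the blocks $r\sqrt d\,y_i/|y_i|$ on $A$;
- $w$ runs through a product set as in lemma 4.2(b), in the space $E=\bigoplus_{i\in A}y_i^\perp$, with $d'=d-1$.

We have $\bar x\perp E$ and $|\bar x|^2/n\to1-ts$. So the lemma applies with $\zeta=G\bar x$ and $B=G|_E$. It provides a choice with $|Gx|^2/n^2\ge\alpha+F(t,r)-o(1)$. For every choice,

$$
\sqrt{V(x)}\ge\frac{\langle x,y\rangle}n=\sqrt{(1-\delta)^2+(\delta-t)^2}+tr+o(1).
$$

The distance to $\xi^1$ is $\delta N+o(N)$, and we correct it by changing $o(N)$ neurons. Hence $Z_N\ge\alpha+e(\delta)-o(1)$.

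*Step 2: separating the large overlaps.* A configuration can be strongly correlated with a few patterns, and those patterns cannot be replaced by Gaussian vectors. The same distinction appears for the binary model in [ABC26].

Let $\ell=\lceil C_0^2n/L^2\rceil+1$, and suppose $\|X\|\le C_0\sqrt n$. For each $x$ there is a set $\mathcal I\ni1$ of $\ell$ pattern indices such that the restriction of $Xx/n$ to $\mathcal I^c$ lies in $\mathcal V_L$.

For each possible $\mathcal I$, condition on the constellations and on the rows $X_{\mathcal I}$. Apply lemma 4.1(a) to the other rows, with $V(x)=|X_{\mathcal I}x|^2/n^2$. The exponent in that lemma does not depend on $L$. Thus, for large $L=L(d)$, we may take a union bound over the at most $\binom M\ell$ sets $\mathcal I$.

Let $\mathcal U\subset\mathbb R^M$ be the union of $\epsilon$-nets of the unit spheres of the spaces $\mathbb R^{\mathcal I}$. Write $y^\omega=X^{\mathsf T}\omega$. Then $|X_{\mathcal I}x|\le(1-\epsilon)^{-1}\max_{\omega\in\mathcal U}\langle y^\omega,x\rangle$. Adding rows to $G$ only increases $|Gx|$. With probability tending to one we obtain

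$$
Z_N\le(1+o(1))\,\mathbb E_G\max_{\omega\in\mathcal U}\ \max_{x\in S_\delta(\xi^1)}\frac{\langle y^\omega,x\rangle_+^2+|Gx|^2}{n^2}+o(1), \tag{4.7}
$$

where $G$ is $M\times n$ and independent of everything else. We have $|\mathcal U|\le\binom M\ell(3/\epsilon)^\ell$. For any prescribed $\eta(d)\in(0,1)$, a further increase of $L$ makes this at most $e^{\eta(d)N}$.

*Step 3: the symbols available to one neuron.* Fix a unit vector $\omega\in\mathbb R^M$ and a neuron $i$, and put $y_i=\sum_\mu\omega_\mu x_i^\mu$. Call $\mu$ *heavy* if $\mu=1$ or $|\omega_\mu|>d^{-1/4}$. Call a symbol *special* if its frame contains $\xi_i^\mu$ for some heavy $\mu$. There are at most $4d^{3/2}$ special symbols.

Let $y^{[k]}$ be the part of the sum $y_i$ that comes from patterns using frame $k$. Let $\tilde y^{[k]}$ be the part of $y^{[k]}$ that comes from indices that are not heavy. For a symbol $a$ in frame $k$, let $\theta_{i,a}$ be the cosine between $\phi_i(a)$ and $y_i-y^{[k]}$. If the latter vector vanishes, use a fixed direction instead. Given the pattern symbols, these two vectors are independent, so (4.1) applies.

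Call the neuron *good for $\omega$* if:

1. the heavy patterns use different frames;
2. $|\tilde y^{[k]}|\le\epsilon\sqrt d$ for all $k$;
3. $\big||y_i|^2-d\big|\le\epsilon d$;
4. $|\theta_{i,a}|\le\epsilon$ for all special $a$;
5. for each multiple $r$ of $\epsilon$ in $[0,1)$, at most $dQ(1-r^2)^{(d-1)/2}$ symbols have $|\theta_{i,a}|\ge r$.

Each condition fails with probability $o(1)$, uniformly in $\omega$. For condition 1 the probability is at most $(1+\sqrt d)^2/K$. For condition 2, the independent random signs give

$$
d^{-2}\,\mathbb E\sum_k|\tilde y^{[k]}|^4\le d^{-1/2}+3/K=o(\epsilon^4).
$$

For condition 3, isotropy gives $\mathbb E|y_i|^2=d$ and $\operatorname{Var}|y_i|^2\le2d$. Conditions 4 and 5 follow from (4.1), by a union bound and Markov's inequality.

The neurons are independent. By the inequalities of Hoeffding and Bernstein, outside an event of probability $e^{-c(d)N}$, only $o(N)$ neurons are bad and $|y^\omega|^2\le2n$. Taking $\eta(d)<c(d)$ makes this true for all $\omega\in\mathcal U$ at once. Fix such a realization.

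Put $\omega^*=\max(-\omega_1,\max_{\mu\ge2}|\omega_\mu|)$. At a good neuron, splitting $y_i$ into $y^{[k]}$ and the rest gives

$$
\frac{\langle y_i,\phi_i(a)\rangle}d\ \
\begin{cases}
=\omega_1+O(\epsilon)&\text{if }a=\xi_i^1,\\
\le\omega^*+O(\epsilon)&\text{if }a\ne\xi_i^1\text{ is special},\\
=\theta_{i,a}+O(\epsilon)&\text{if }a\text{ is not special}.
\end{cases} \tag{4.8}
$$

Since $|y^\omega|^2\le2n$, the bad neurons together contribute $o(n)$ to $\langle y^\omega,x\rangle$.

*Step 4: the upper bound.* For a pair $(\omega,\sigma)$, let $A$ be the set of good neurons at which $\sigma_i$ is not special. Divide the pairs into classes according to:

- the vector $\omega$, the set $A$, and the restriction of $\sigma$ to $A^c$;
- an interval of length $1/d$ containing the cosine between $x_A$ and $y_A^\omega$.

The number of classes is at most

$$
|\mathcal U|\,(4d^{3/2}+1)^NQ^{o(N)}(2d+1)=e^{o(n)}.
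$$

The maximum of $|Gx|/n$ over a class is an $n^{-1/2}$-Lipschitz function of $G$. By Gaussian concentration, all these maxima are simultaneously within $o(1)$ of their means. They are bounded by $\|G\|/\sqrt n$, which has bounded moments.

It therefore suffices to bound the expression in (4.7) along an arbitrary sequence of non-empty classes. Pass to a subsequence along which $|A|/N\to t\le\delta$ and the cosine tends to a number $r$.

By (4.8), throughout the class,

$$
\frac{\langle y^\omega,x\rangle}n\le(1-\delta)\omega_1+(\delta-t)\omega^*+t|r|+o(1)\le\sqrt{(1-\delta)^2+(\delta-t)^2}+t|r|+o(1). \tag{4.9}
$$

The second inequality is Cauchy–Schwarz if $\omega_1\ge0$, and follows from $\omega^*\le1$ otherwise.

If $t=0$, the class has diameter $o(\sqrt n)$. The maximum of $|Gx|^2/n^2$ over it then tends to $\alpha$, as required.

Let $t>0$. To count the class, round each $|\theta_{i,\sigma_i}|$, $i\in A$, down to a multiple $r_i<1$ of $\epsilon$. There are $e^{o(n)}$ possible vectors $(r_i)$. By (4.8), their average is at least $|r|-o(1)$. Condition 5 and the concavity of $\log(1-r^2)$ show that the class has at most

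$$
\exp\Big(\frac{tn}2\log\frac{1-r^2}\tau+o(n)\Big)
$$

elements. Since the class is not empty, $|r|\le\rho$.

Put $\hat y=y_A^\omega/|y_A^\omega|$ and $\bar x=x_{A^c}+r\sqrt{|A|d}\,\hat y$. Let $E$ be the orthogonal complement of $\hat y$ among the vectors supported on $A$. Every member of the class has the form $\bar x+w+o(\sqrt n)$, with $w\in E$ and $|w|^2=(1-r^2)\dim E$. Lemma 4.2(a), with $\zeta=G\bar x$ and $B=G|_E$, gives

$$
\max|Gx|^2/n^2\le\alpha+F(t,|r|)+o(1)
$$

on the class. Together with (4.9), this proves $Z_N\le\alpha+e(\delta)+o(1)$.

*Step 5: the ground state.* The lower bound is step 1 with $\delta=1$. For the upper bound, repeat steps 2–4 with $S^N$ in place of the sphere. The distance to $\xi^1$ is constant on each class, and we may assume that its ratio to $N$ tends to some $\delta'\ge t$. Since $\sqrt{(1-\delta')^2+(\delta'-t)^2}\le1-t$, the resulting bound is $\alpha+e(1)$. $\square$

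**Proof of theorem 3.6.** Put $w=\rho/\sqrt{1+\alpha}$. For small $t$ we may take $u=tw$ in the definition of $F$. Since $\psi\ge0$,

$$
F(t,r)\le t\Big(\alpha w+\frac{\rho^2-r^2}w\Big)+O(t^2).
$$

The square in (3.2) equals $1-2\delta+2tr+O(\delta^2)$. Using $2r-r^2/w\le w$ and $t\le\delta$, we get

$$
e(\delta)\le1-2\delta\big(1-\rho\sqrt{1+\alpha}\big)+O(\delta^2).
$$

If $\alpha<\alpha_c$, this is less than one for all small $\delta>0$. Theorem 3.5 and the Borel–Cantelli lemma prove (1).

If $\alpha>\alpha_c$ and $Q\ge e^{Rd}$, then $\Delta\ge d\,(R-\frac12\log(1+1/\alpha))$, which is a positive multiple of $d$. By (3.1), $P_e>\delta_1$ for large $d$, uniformly over all constellations. Theorem 3.4 proves (2). $\square$

### 4.4. The two lemmas

**Proof of lemma 4.1.** We use Lindeberg's method for a smoothed maximum, as in [Ch06, OT18]. We may assume $\max V=0$, so that $0\le\Psi_L(Y)\le\Psi(Y)\le\|Y\|^2/n$.

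Replace $\mathcal V_L$ by an $\eta$-net with at most $(3C_0/\eta)^M$ points. This changes the expectations of $\Psi_L(Y)$ and $\Psi_L(G)$ by $O(\eta)$. Next replace the maximum by $(\beta n)^{-1}\log\sum\exp(\beta n\{\cdots\})$. For fixed $\eta$ this costs $O(1/\beta)$.

In the exponent, each matrix entry has a coefficient $2\beta v_\mu x_j=O(n^{-1/2})$. The third derivatives of the smoothed maximum are therefore $O(n^{-5/2})$. The $mN$ blocks $x_i^\mu$ of $Y$ are independent and bounded. They have the same means and covariances as the blocks of $G$. Exchanging the blocks one at a time changes the expectation by $O(n^{-1/2})$ in total.

Let $N\to\infty$, $\beta\to\infty$ and $\eta\to0$, in this order. We obtain

$$
\mathbb E\Psi_L(Y)-\mathbb E\Psi_L(G)\to0,
$$

with the stated uniformity.

On $\{\|Y\|\le C_0\sqrt n\}$, changing the columns of $j$ neurons changes $\Psi_L$ by at most $4C_0^2\sqrt{j/N}$. By (C), $\Psi_L(Y)$ is concentrated with an exponent independent of $L$. Its mean and median differ by $o(1)$, by the moment bound on $\|Y\|$. Since $\Psi_L(G)\le\Psi(G)$, this proves (a).

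For (b), choose a maximizer $x^*$ for $\Psi(G)$ as a function of $G^{\mathsf T}G$. Given $G^{\mathsf T}G$, the vector $v^*=Gx^*/n$ has a uniform direction in $\mathbb R^m$. Outside an exponentially unlikely event, $|v^*|\le C_0$.

Set to zero the coordinates of $v^*$ that exceed $L/\sqrt n$ in absolute value. The result lies in $\mathcal V_L$, and the objective decreases by at most $nL^{-2}\sum_\mu(v_\mu^*)^4$. Hence

$$
\mathbb E\Psi(G)-\mathbb E\Psi_L(G)\le\frac{3C_0^4n}{mL^2}+o(1).
$$

Choose $L$ large, and use $\Psi(Y)\ge\Psi_L(Y)$ with the concentration just proved. $\square$

**Proof of lemma 4.2.** We use two facts from random matrix theory [BaSi10]. First, the largest eigenvalue of $B^{\mathsf T}B/n$ tends to $z_*=(\sqrt\alpha+\sqrt t)^2$. To state the second, parametrize $z>z_*$ by

$$
z=\frac tu+\frac\alpha{1-u},\qquad0<u<u_t,
$$

and put $\Lambda=zI-B^{\mathsf T}B/n$. The Marchenko–Pastur law gives $\operatorname{tr}\Lambda^{-1}/n'\to u/t$. Integrating in $z$, we find

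$$
\frac1{n'}\log\det\Lambda\to\log\frac tu+\frac\alpha t\psi(u).
$$

Define

$$
b=\frac{\Lambda^{-1}B^{\mathsf T}\zeta}n,\qquad q_0=\frac{|\zeta|^2}{n^2}+\frac{\langle b,\Lambda b\rangle}n,\qquad\chi=\tau(\det\Lambda)^{1/n'} .
$$

Completing the square gives, for every $w$,

$$
q(w)=q_0+\frac{z|w|^2}n-\frac{\langle w-b,\Lambda(w-b)\rangle}n. \tag{4.10}
$$

Since $\zeta$ is independent of $B$,

$$
q_0\to(1-ts)(\alpha+zu-t)=\frac{(1-ts)\alpha}{1-u}.
$$

Consequently,

$$
\Phi_n(z):=q_0+\frac{n'}n(zs-\chi)\ \longrightarrow\ \Phi(z):=\frac\alpha{1-u}+\frac{t^2}u\Big(s-\tau e^{\alpha\psi(u)/t}\Big).
$$

By definition, $\inf_{z>z_*}\Phi(z)=\alpha+F(t,r)$.

*(a)* Fix $z>z_*$ and $\varepsilon>0$. Consider the points $w$ of the sphere with $q(w)\ge\Phi_n(z)+\varepsilon$. By (4.10), they satisfy

$$
\langle w-b,\Lambda(w-b)\rangle\le n'\chi-\varepsilon n .
$$

If there are no such points, we are done. Otherwise, for large $n$, their multiples $\lambda w$ with $1-1/n'\le\lambda\le1$ lie in the ellipsoid defined by the same inequality with $\varepsilon/2$ in place of $\varepsilon$. The ratio of the volume of this ellipsoid to that of the ball of radius $\sqrt{sn'}$ is

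$$
\Big(\frac\tau s\Big)^{n'/2}\Big(1-\frac{\varepsilon n}{2n'\chi}\Big)^{n'/2}\le\Big(\frac\tau s\Big)^{n'/2}e^{-\varepsilon n/(4\chi)} .
$$

The proportion of the sphere occupied by the points in question is at most twice this ratio.

The law of $B$ is invariant under rotations from the right, so we may rotate $\mathcal W$ by an independent Haar matrix. Since $\chi\le z$, the conditional expected number of its points with $q\ge\Phi_n(z)+\varepsilon$ then tends to zero. Optimizing over $z$ proves (a).

*(b)* We construct a Gaussian law $\nu$ under which $q$ is typically near its optimal value. We then show that $\mathcal W$ comes close to the typical set of $\nu$.

*The law $\nu$.* Put $\Sigma=\chi\Lambda^{-1}$, so that $\det\Sigma=\tau^{n'}$. The function $\Phi_n$ is convex, because $q_0$ is convex in $z$ and $\chi$ is concave. Its derivative is

$$
\Phi_n'(z)=\frac{sn'-|b|^2-\operatorname{tr}\Sigma}n,
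$$

and by convexity this converges to $\Phi'(z)$. Also $\Phi'(z)\to t(s-\tau)>0$ as $z\to\infty$. Fix $\varepsilon>0$ and distinguish two cases.

- If $\Phi'$ has a zero in $(z_*,\infty)$, let $z$ be that zero and put $\bar b=b$.
- Otherwise $\Phi'>0$ everywhere, and we take $z=z_*+\varepsilon$. Put $\bar b=b+v$, where $v$ is a top eigenvector of $B^{\mathsf T}B$. Choose its sign so that $\langle v,b\rangle\ge0$, at random in case of a tie. Choose its length so that $|\bar b|^2+\operatorname{tr}\Sigma=sn'$. Then $|v|^2\le sn'$, so $\langle v,\Lambda v\rangle\le(\varepsilon+o(1))n$.

In both cases $|\bar b|^2+\operatorname{tr}\Sigma=sn'+o(n)$, and the eigenvalues of $\Sigma$ lie between two positive constants. Let $\nu=N(\bar b,\Sigma)$ and $\nu_0=N(0,sI)$. By (4.10),

$$
\int q\,d\nu\ge\alpha+F(t,r)-\varepsilon-o(1). \tag{4.11}
$$

*Its marginals.* Let $P_i$ be the projection onto block $i$. The law of $(\bar b,\Sigma)$ is rotation invariant. Under a Haar rotation, each of the quantities

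$$
|P_i\bar b|^2,\qquad\operatorname{tr}P_i\Sigma,\qquad\operatorname{tr}P_i\log\Sigma
$$

has standard deviation $O(\sqrt{d'})$, and its mean is $1/N'$ times its sum over $i$. The absolute deviations from these means therefore add up to $o(n)$. In particular,

$$
\int\sum_i\big(|w_i|-\sqrt{sd'}\big)^2\,d\nu=o(n). \tag{4.12}
$$

For a set $I$ of blocks, let $f_I$ be the density of the $I$-marginal of $\nu$ with respect to that of $\nu_0$. Write $f$ for the full density. Jensen's inequality in an eigenbasis of the submatrix $\Sigma_{II}$ gives

$$
\log\det\Sigma_{II}\ge\sum_{i\in I}\operatorname{tr}P_i\log\Sigma .
$$

The formula for Gaussian relative entropy now yields, uniformly in $I$,

$$
\int\log f_I\,d\nu\le\frac{|I|d'}2\log\frac s\tau+o(n)=|I|\log K'+o(n). \tag{4.13}
$$

Fix a typical $(B,\zeta)$. Let $\mathcal T$ be the set of $w$ such that

$$
q(w)\ge\alpha+F(t,r)-2\varepsilon,\qquad
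\sum_i\big(|w_i|-\sqrt{sd'}\big)^2\le\eta n,\qquad
f_I(w_I)\le K'^{|I|}e^{\eta n}\ \text{ for all }I .
$$

Each $\log f_I$ is a quadratic polynomial. Its quadratic part has bounded norm, and its linear part has norm $O(\sqrt n)$. By the Hanson–Wright inequality, it exceeds its $\nu$-mean by $\eta n/2$ with probability at most $4e^{-c\eta^2n}$. There are only $2^{N'}=e^{o(n)}$ sets $I$, and the variance of $q$ under $\nu$ is $O(1/n)$. By (4.11)–(4.13), we can let $\eta=\eta_n\to0$ so slowly that $\nu(\mathcal T)\ge1/2$.

*Covering.* We use the second moment argument behind the multivariate covering lemma of information theory [EK11]. Realize the points of each $\mathcal W_i$ by normalizing independent $N(0,sI_{d'})$ vectors. Let $\widetilde{\mathcal W}$ be the product set before normalization, and put

$$
U=K'^{-N'}\sum_{w\in\widetilde{\mathcal W}}f(w)\mathbf 1_{\mathcal T}(w).
$$

Then $\mathbb EU=\nu(\mathcal T)\ge1/2$.

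Suppose that $w$ and $w'$ use the same point exactly in the blocks of $I$. Then $\mathbb E[f(w')\mid w]=f_I(w_I)$. The proportion of such pairs is at most $K'^{-|I|}$. The definition of $\mathcal T$ gives $\mathbb EU^2\le2^{N'}e^{\eta n}$. Hence

$$
\mathbb P(\widetilde{\mathcal W}\cap\mathcal T\ne\emptyset)\ge\frac{(\mathbb EU)^2}{\mathbb EU^2}\ge e^{-o(n)} .
$$

The Euclidean distance between $\widetilde{\mathcal W}$ and $\mathcal T$ is a 1-Lipschitz function of all the Gaussian points. It vanishes with probability at least $e^{-o(n)}$. By Gaussian concentration, its mean is $o(\sqrt n)$.

Every point of $\mathcal T$ is within $o(\sqrt n)$ of the product of the spheres. So after normalization, some point of $\mathcal W$ is still within $o(\sqrt n)$ of $\mathcal T$. At that point $q\ge\alpha+F(t,r)-2\varepsilon-o(1)$. Letting $\varepsilon\to0$ proves (b). $\square$

## 5. Concluding remarks

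For constellation networks with many states, the information criterion and the capacity criterion contrasted in [LV05] give the same threshold. Random constellations have barriers when the entropy of a neuron is below the capacity of the crosstalk channel. Above that threshold no constellation has them, at any fixed radius below one. When $d\ge C\log N$, the same threshold governs exact storage in the frame network.

The sharp threshold in theorem 3.6 requires $d\to\infty$ after $N\to\infty$, and theorem 3.5 uses an independent constellation at each neuron. Theorems 3.1 and 3.4 hold for fixed alphabets. The BEG network is additive but is not a constellation network, so only theorem 3.1 applies to it. We have not determined its critical load at fixed activity. Nor does the absence of barriers exclude individual local minima near a pattern. It would be interesting to extend theorem 3.4 to all additive networks that have a Hamiltonian.
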